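\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Functional Risk Minimization from One Evaluation per Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional Risk Minimization (FRM) assumes that every data point is labelled by its own random function. Its ideal objective is a cross-entropy between distributions over functions, although each function is seen at only one input. We determine when this objective can be learned without capacity control. For every loss with values in $[0,1]$, we find the minimax regret in the worst case over known reference measures and function classes with finitely many output values. The formula depends only on the loss, the inverse temperature $\beta$ and the sample size $n$, and is tight up to a factor $4$ and an additive $\beta^2/(2n)$. For losses with a bounded inner-product form, a one-pass algorithm that samples from its current model has regret $O((\beta^4/n)^{1/3})$ for every class and every distribution over functions. If FRM's noise model is correct, it recovers that whole distribution in relative entropy. For binary classification we find the optimal asymptotic constant, and show that fitting a single central function cannot give vanishing worst-case regret.
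\end{abstract}

\section{Introduction}

Empirical Risk Minimization (ERM) comes with a theorem that says when it works: a binary class is learnable exactly when its VC dimension is finite \citep{vc,blumer}. This condition says little about models with far more parameters than examples.

\citet{alet} proposed Functional Risk Minimization (FRM) for that regime. They model a dataset as $y_i=f_{\theta_i}(x_i)$, with a fresh $\theta_i\sim P$ for every example. They then seek the best approximation of $P$, in cross-entropy, by a Gibbs distribution around a central function. Since the $\theta_i$ are hidden, they replace this objective by a marginal likelihood. They suggest that FRM can explain generalization under over-parameterization, but give no statistical guarantee for either objective.

There is reason to doubt that a guarantee exists. The data do not determine $P$: on two inputs, the uniform distributions on $\{++,--\}$ and on $\{+-,-+\}$ produce the same examples. Even when $P$ is a single function, finding the best center means learning that function, which is impossible in a rich class.

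We show that the ideal objective can be learned nevertheless. The estimator has to be allowed to return a distribution that gives extra weight to functions agreeing with individual training examples. Once it is, the worst case over function classes is governed by a property of the loss alone.

Our results, all for a known reference measure on the parameters, are as follows.
\begin{enumerate}
\item For losses in $[0,1]$ and classes with finitely many output values, we express the worst-case minimax regret through an experiment with just two labels, up to a factor $4$ and an additive $\beta^2/(2n)$ (Theorem~\ref{thm:main}). We also characterize the losses that are learnable when the noise model is correct (Theorem~\ref{thm:ws}). The two conditions differ.
\item For losses with a bounded inner-product form and arbitrary classes, we give a one-pass algorithm with regret $O((\beta^4/n)^{1/3})$ (Theorem~\ref{thm:alg}). For binary classification error and absolute error, it attains the minimax constant as $n/\beta\to\infty$ (Theorem~\ref{thm:sharp}). Under a correct noise model, it learns the distribution over tasks from data with no task labels (Corollary~\ref{cor}).
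\item For the same inner-product losses and a known input distribution, we prove that the marginal likelihood of \citet{alet} converges uniformly over all measurable centers, at a rate independent of the class (Theorem~\ref{thm:orig}).
\end{enumerate}

\section{Background and related work}

\subsection{Cross-entropy in function space}

All spaces are standard Borel and all maps are measurable. The user specifies a class of functions $f_\theta:\cX\to\cY$ with $\theta\in\Theta$, a reference probability measure $\pi$ on $\Theta$, a bounded loss $\cL:\cY\times\cA\to\mathbb R$, and $\beta>0$. Here $\cA$ is the set of predictions. We write $\cL_a=\cL(\cdot,a)$.

\paragraph{Functional generative models (FGMs)} The dataset $\cD=((x_i,y_i))_{i=1}^n$ is obtained by drawing $x_i\sim\mu$ and $\theta_i\sim P$, all independently, and setting $y_i=f_{\theta_i}(x_i)$. Both $\mu$ and $P$ are arbitrary and unknown.

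\paragraph{The noise model} For a bounded function $u$ on $\Theta$, let $Q^u$ be the distribution with $\pi$-density proportional to $e^u$. Its cross-entropy is
\begin{equation}\label{eq:G}
H(P,Q^u)=G(u):=\log\E_\pi e^{u}-\E_P u .
\end{equation}
A \emph{center} is any map $g:\cX\to\cA$. FRM associates with it the distribution
\[
Q_g(d\theta)=\frac{e^{-\beta d(\theta,g)}}{Z(g)}\,\pi(d\theta),\qquad d(\theta,g)=\E_{x\sim\mu}\,\cL(f_\theta(x),g(x)).
\]
\citet{alet} take $\beta=1$, Lebesgue measure on the parameters, and centers inside the class. On a bounded parameter set this corresponds to a uniform $\pi$. Allowing all centers only strengthens our upper bounds. We call the model \emph{correct} if $P=Q_g$ for some $g$.

\paragraph{Regret} An estimator maps $\cD$, possibly at random, to some $\hat Q=Q^u$. Its regret is
\[
\E\,H(P,\hat Q)-\inf_g H(P,Q_g).
\]
When $\KL(P\|\pi)<\infty$, this equals $\E\,\KL(P\|\hat Q)-\inf_g\KL(P\|Q_g)$. The benchmark is thus the projection of $P$ that FRM sets out to find. Define
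\[
\cR_n(\beta)=\sup_{\text{class},\,\pi}\ \inf_{\text{estimator}}\ \sup_{\mu,\,P}\ \text{regret}.
\]
The first supremum is over all $\cX$, $\Theta$, $f$ and $\pi$ for which $\{f_\theta(x):\theta\in\Theta,x\in\cX\}$ is a finite subset of $\cY$. The size of this subset is not restricted, and neither is the capacity of the class. Define $\cR_n^{\rm c}(\beta)$ in the same way, with $P$ restricted to correct models.

\subsection{Related work}

The closest work is that of \citet{yang11,yang15}, who estimate a prior over a class of VC dimension $d$ from tasks with $d$ labelled examples each. Their families of priors are more general than the Gibbs family, and their rates for smooth priors have exponents that decay with $d$. We use one example per task, allow infinite VC dimension, and allow the prior to lie outside the family.

One observation per function is also the setting of random-coefficient regression \citep{beran} and of trajectory inference. In the latter, \citet{lavenant} prove that entropy minimization relative to Brownian motion consistently recovers the law of a gradient diffusion, and \citet{yao} give rates for its time marginals. Those results concern particular function classes. Maximum-entropy estimation \citep{csiszar,dudik} and improper density estimation \citep{mourtada} ordinarily use fully observed samples. Bounds for linear prediction from a few attributes per example grow with the dimension \citep{cesa}.

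Several of our tools are borrowed. The upper bound in Theorem~\ref{thm:main} uses the averaging scheme of \citet{fw}, and its one-round trade-off between gain and information is in the spirit of the decision-estimation coefficient \citep{foster}. The update in Section~\ref{sec:alg} is exponentiated gradient \citep{kw}. Its analysis combines a PAC-Bayesian change of measure with weights from the exact analysis of first-order methods \citep{drori,taylor}. The exponents $1/3$ and $2/3$ also occur in capacity-independent kernel regression \citep{smale}, the analogue of a Gaussian $\pi$.

\section{Learnability: reducing all function classes to two labels}

\subsection{Description}

A \emph{two-label experiment} is a random pair $(p,A)$ taking finitely many values, where $p$ is a finitely supported distribution on $\cY$ and $A\in\cA$. Given the pair, draw $Y$ and $Y'$ independently from $p$. Let $Y_0$ have law $\bar p=\E p$ and be independent of everything else. Set
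\[
\Adv=\E\big[\cL(Y_0,A)-\cL(Y,A)\big],\qquad
\omega(b)=\sup_{\text{experiments}}\big\{b\,\Adv-I(Y;Y')\big\}.
\]
Think of $p$ as the unknown label distribution at one input. The advantage $\Adv$ is what a center gains by knowing it. The mutual information $I(Y;Y')$ is what an estimator gains, about a new function, from one training label at that input. No function class appears in $\omega$.

\begin{theorem}[\textbf{Two-Label Theorem}]\label{thm:main}
Let $\cL$ take values in $[0,1]$. For all $n\ge1$ and $\beta>0$,
\[
n\,\omega(\beta/n)\ \le\ \cR_n(\beta)\ \le\ 4n\,\omega(\beta/n)+\frac{\beta^2}{2n}.
\]
If estimators must return $Q_{\hat g}$ for some center $\hat g$, the worst-case minimax regret is at least $\beta\sup\Adv$ for every $n$. Both lower bounds hold even when $\mu$ is known.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For each example, the estimator first moves its log-density slightly towards zero. It then reweights functions according to their value at the new input. On average, this one-point update does almost as well as a small step towards the best center, which is never identified.

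\subsection{Properties of the characterization}

\paragraph{Deciding which losses are learnable} We have $n\omega(\beta/n)=\sup\{\beta\Adv-nI(Y;Y')\}$ and $\Adv\le1$. Hence $\cR_n(\beta)\to0$ if and only if
\begin{equation}\label{eq:cond}
\text{for every }\delta>0,\qquad\inf\{I(Y;Y'):\Adv\ge\delta\}>0 .
\end{equation}

\paragraph{Covering the common losses} Call a loss \emph{$\Gamma$-Hilbertian} if
\[
\cL(y,a)=c(a)-\ip{\phi(y)}{\psi(a)},\qquad|\phi(y)|\le1,\quad|\psi(a)|\le\Gamma,
\]
for maps $\phi,\psi$ into a separable Hilbert space $\cK$. The four losses studied by \citet{alet} have this form on bounded domains:
\begin{center}
\begin{tabular}{llll}
\hline
Loss & $\phi(y)$ & $\psi(a)$ & $\Gamma$\\
\hline
classification error, labels $\pm1$ & $y$ & $a/2$ & $1/2$\\
classification error, countably many classes & $e_y$ & $e_a$ & $1$\\
absolute error on $[0,1]$ & $2\cdot\mathbf 1_{[0,y]}-1\in L^2[0,1]$ & $\phi(a)/2$ & $1/2$\\
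squared error on a unit ball of any dimension & $(y,|y|^2)/\sqrt2$ & $\sqrt2\,(2a,-1)$ & $\sqrt{10}$\\
cross-entropy with logits $|a|_2\le\Gamma$ & $e_y$ & $a$ & $\Gamma$\\
\hline
\end{tabular}
\end{center}
For such a loss, Cauchy--Schwarz and Pinsker's inequality give
\[
\Adv^2\le\Gamma^2\,\E|\E_p\phi-\E_{\bar p}\phi|^2
=\Gamma^2\,\E\big[\ip{\phi(Y)}{\phi(Y')}-\ip{\phi(Y)}{\phi(Y_0)}\big]\le\Gamma^2\sqrt{2I(Y;Y')},
\]
so \eqref{eq:cond} holds. Condition \eqref{eq:cond} is preserved by uniform limits of losses. By quantizing labels, it therefore holds for every continuous loss on compact metric spaces $\cY$ and $\cA$.

\paragraph{Going beyond a single center} For binary classification error, a uniform $A$ and $p=\delta_A$ give $\Adv=1/2$. Every method that returns the noise model of one fitted function therefore has worst-case regret at least $\beta/2$, whatever the sample size. This applies to centers fitted by ERM or by marginal likelihood.

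\paragraph{Separating correct from arbitrary models} Say that $\cL$ has \emph{finite covering numbers} if, for each $\epsilon>0$, there is an $M$ with the following property. For every finitely supported distribution $q$ on $\cY$, some $M$ of the functions $\cL_a$ form an $\epsilon$-net of $\{\cL_a:a\in\cA\}$ in $L^1(q)$. This is a capacity condition on \emph{constant} predictors.

\begin{theorem}[\textbf{Correct models}]\label{thm:ws}
Let $\cL$ take values in $[0,1]$ and fix $\beta>0$. Then $\cR^{\rm c}_n(\beta)\to0$ if and only if $\cL$ has finite covering numbers.
\end{theorem}

The proof is in Appendix~\ref{app:ws}. This condition is strictly weaker than \eqref{eq:cond}. Let $\cY$ be the disjoint union of the planes $\mathbb F_r^2$ over primes $r$, let $\cA$ be their lines, and put $\cL(y,a)=\mathbf 1\{y\notin a\}$. These sets have VC dimension $2$, so the covering numbers are finite \citep{dudley}. Now take $A$ uniform among the lines of $\mathbb F_r^2$ and $p$ uniform on $A$. The density of $(Y,Y')$ relative to $\bar p\otimes\bar p$ is $r$ on the diagonal, which has probability $1/r$, and is below $1$ elsewhere. Thus $I(Y;Y')\le(\log r)/r$, while $\Adv=1-1/r$. For this loss $\cR_n^{\rm c}(\beta)\to0$, but $\cR_n(\beta)\ge\beta$ for all $n$.

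\section{Hilbertian losses: learning in one pass}\label{sec:alg}

In this section $\cL$ is $\Gamma$-Hilbertian with $\Gamma>0$, and $B=\beta\Gamma$. The class is arbitrary and may have continuous outputs.

\subsection{Updating with one function per example}

Let $\cH=L^2(\mu;\cK)$, $F_\theta=\phi\circ f_\theta$ and $m_Q=\E_{\theta\sim Q}F_\theta$. For $h\in\cH$, write $Q^h$ for the distribution with density proportional to $e^{\ip h{F_\theta}}$. Then $Q_g=Q^h$ for $h=\beta\,\psi\circ g$, and $\|h\|\le B$.

Start from $u_0=0$ and write $Q_t=Q^{u_t}$. For $t=0,\dots,n-1$, set
\begin{equation}\label{eq:update}
u_{t+1}(\theta)=u_t(\theta)+\eta\,\ip{r_t}{F_\theta(x_{t+1})}.
\end{equation}
The \emph{mean version} uses $r_t=\phi(y_{t+1})-m_{Q_t}(x_{t+1})$. The \emph{sampled version} draws one $\tilde\theta\sim Q_t$ and uses $r_t=\phi(y_{t+1})-F_{\tilde\theta}(x_{t+1})$. Neither version needs $\mu$, or an integral over the functions that fit a data point.

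\begin{theorem}[\textbf{Capacity-free regret}]\label{thm:alg}
For every class, all $\pi,\mu,P$, every $\eta>0$ and every $h\in\cH$, both versions satisfy
\begin{equation}\label{eq:oracle}
\E\,H(P,Q_n)\le H(P,Q^h)+\frac{\|h\|^2}{4\eta n}+2\eta^2n .
\end{equation}
In particular, $\eta=(B/4n)^{2/3}$ gives regret at most $(B^4/n)^{1/3}$.
\end{theorem}

\begin{theorem}[\textbf{Optimality}]\label{thm:sharp}
\begin{enumerate}
\item[(a)] As $n/B\to\infty$, the mean version with $\eta=(B/2n)^{2/3}$ has regret at most
\[
\big(3\cdot2^{-7/3}+o(1)\big)\,(B^4/n)^{1/3},
\]
uniformly over the class, $\pi$, $\mu$ and $P$. For binary classification error and for absolute error on $[0,1]$, with $B=\beta/2$, this expression equals $\cR_n(\beta)$.
\item[(b)] For these two losses and $n\ge B\ge1$, we have $\cR_n^{\rm c}(\beta)\ge\frac1{20}(B^4/n)^{1/3}$. This remains true if the $n$ examples are divided in advance into known groups, each labelled by one draw from $P$.
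\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:alg} and~\ref{app:sharp}. By (b), for these losses, task labels cannot improve the worst-case rate at a given number of examples.

\subsection{Recovering the distribution over functions}

\begin{corollary}\label{cor}
Run either version with $\eta=(B/4n)^{2/3}$.
\begin{enumerate}
\item[(a)] If the model is correct, then $\E\,\KL(P\|Q_n)\le(B^4/n)^{1/3}$.
\item[(b)] If the model is correct and $n$ is even, the average $\bar Q$ of $Q_{n/2},\dots,Q_{n-1}$ satisfies $\E\|m_{\bar Q}-m_P\|^2\le8(B/n)^{2/3}$. A predictor that minimizes $a\mapsto\E_{\bar Q}\cL(f_\theta(x),a)$ at each $x$ has expected risk within $6\Gamma(B/n)^{1/3}$ of the Bayes risk.
\item[(c)] Suppose that $\E\phi(Y)$ determines the law of $Y$, and that $\KL(P\|\pi)<\infty$. Among the FGMs that generate the law of $(x,y)$, a unique one, $P^\star$, minimizes $\KL(\cdot\|\pi)$. For fixed $B$, $\E\,\KL(P^\star\|Q_n)\to0$.
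\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Part (a) controls much more than $P(y|x)$. Draw a new function from $P$ and query it at any finite sequence of inputs, inside or outside the support of $\mu$. By data processing, the total expected extra log-loss from using the prior $Q_n$ in place of $P$ is at most $(B^4/n)^{1/3}$, however long the sequence is.

Part (c) does not need a correct model. It applies to every row of the table except squared error, and it says which of the observationally equivalent FGMs is learned.

\subsection{An over-parameterized ensemble performs FRM}

\citet{alet} suggest that over-parameterized ERM performs FRM implicitly. The mean version gives one precise instance. It is a pass of exponentiated gradient on the output-space loss $\frac12|\phi(y)-m_Q(x)|^2$, for an ensemble with one mixture weight per $\theta$. Under a correct model, Corollary~\ref{cor}(a) says that these weights converge to the law of the hidden per-example functions.

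The proof splits $u_n$ into a term $\ip{\bar h_n}{F_\theta}$ and a martingale produced by the individual examples. This parallels the split of an interpolating predictor into a simple and a spiky part \citep{bartlett}. Here the second part costs at most $2\eta^2n$, for every class.

\subsection{The marginal likelihood also generalizes}

Suppose that $\mu$ is known. Fix a version $\pi_{x,y}$ of the conditional law of $\theta$ given $(x,f_\theta(x))=(x,y)$ under $\mu\otimes\pi$, and let
\[
\ell_g(x,y)=\log Z(g)-\log\int e^{-\beta d(\theta,g)}\,\pi_{x,y}(d\theta).
\]
Then $e^{-\ell_g}$ is the density of an example under $Q_g$ relative to an example under $\pi$. Minimizing $\sum_i\ell_g(x_i,y_i)$ is the training objective of \citet{alet} before any Taylor approximation, with the normalizer counted once per example.

\begin{theorem}[\textbf{Uniform convergence}]\label{thm:orig}
Let $B\ge1$. There is a universal constant $C$ such that, for every class and i.i.d.\ examples from any distribution,
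\[
\E\sup_g\Big|\frac1n\sum_{i=1}^n\ell_g(x_i,y_i)-\E\,\ell_g\Big|\le\frac{CB^{3/2}\log(2n)}{\sqrt n}.
\]
If $P=Q_{g^*}$ and the training objective at $\hat g$ is no larger than at $g^*$, then $\E\,\KL(P\|Q_{\hat g})\le CB^{7/4}n^{-1/4}\sqrt{\log(2n)}$.
\end{theorem}

The proof is in Appendix~\ref{app:orig}. The supremum includes centers given by networks of every size.

\section{Conclusion}

For ERM, learnability is decided by the function class. For the function-space cross-entropy behind FRM, a condition on the bounded loss decides whether all classes with finitely many output values can be learned at a common rate. The usual losses satisfy it on bounded domains, and for them continuous outputs are covered too.

There are three main limitations. First, $\pi$ must be specified, and it affects approximation: if $\pi$ puts little mass near a center, then $Q_g$ concentrates there only for large $\beta$. Second, a small regret under a badly misspecified model does not imply that $\hat Q$ is close to $P$. Third, update~\eqref{eq:update} needs one exact sample from a tilted reference measure per example. We do not claim that such samples can be drawn efficiently for deep networks.

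\begin{thebibliography}{99}\small
\bibitem[Alet et al.(2024)]{alet} F.~Alet, C.~Gehring, T.~Lozano-P\'erez, K.~Kawaguchi, J.~B.~Tenenbaum and L.~P.~Kaelbling. Functional risk minimization. arXiv:2412.21149, 2024.
\bibitem[Bartlett et al.(2021)]{bartlett} P.~Bartlett, A.~Montanari and A.~Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica}, 2021.
\bibitem[Beran and Hall(1992)]{beran} R.~Beran and P.~Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 1992.
\bibitem[Blumer et al.(1989)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem[Cesa-Bianchi et al.(2011)]{cesa} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Efficient learning with partially observed attributes. \emph{JMLR}, 2011.
\bibitem[Csisz\'ar(1975)]{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 1975.
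\bibitem[Drori and Teboulle(2014)]{drori} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 2014.
\bibitem[Dud\'ik et al.(2007)]{dudik} M.~Dud\'ik, S.~Phillips and R.~Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{JMLR}, 2007.
\bibitem[Dudley(1978)]{dudley} R.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 1978.
\bibitem[Fan(1953)]{fan} K.~Fan. Minimax theorems. \emph{PNAS}, 1953.
\bibitem[Foster et al.(2021)]{foster} D.~Foster, S.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Frank and Wolfe(1956)]{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 1956.
\bibitem[Kivinen and Warmuth(1997)]{kw} J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. Comput.}, 1997.
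\bibitem[Lavenant et al.(2024)]{lavenant} H.~Lavenant, S.~Zhang, Y.-H.~Kim and G.~Schiebinger. Toward a mathematical theory of trajectory inference. \emph{Ann. Appl. Probab.}, 2024.
\bibitem[Mourtada and Ga\"iffas(2022)]{mourtada} J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{JMLR}, 2022.
\bibitem[Pajor and Tomczak-Jaegermann(1986)]{pajor} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. AMS}, 1986.
\bibitem[Smale and Zhou(2007)]{smale} S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 2007.
\bibitem[Taylor et al.(2017)]{taylor} A.~Taylor, J.~Hendrickx and F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J. Optim.}, 2017.
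\bibitem[Vapnik and Chervonenkis(1971)]{vc} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 1971.
\bibitem[Yang et al.(2011)]{yang11} L.~Yang, S.~Hanneke and J.~Carbonell. Identifiability of priors from bounded sample sizes with applications to transfer learning. \emph{COLT}, 2011.
\bibitem[Yang et al.(2015)]{yang15} L.~Yang, S.~Hanneke and J.~Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. \emph{ALT}, 2015.
\bibitem[Yao et al.(2025)]{yao} R.~Yao, A.~Nitanda, X.~Chen and Y.~Yang. Learning density evolution from snapshot data. arXiv:2502.17738, 2025.
\end{thebibliography}

\appendix

\section{Proof of the Two-Label Theorem}\label{app:main}

We use three standard facts throughout the appendices:
\begin{itemize}
\item Pinsker's inequality: $2\TV^2\le\KL$.
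\item Hoeffding's lemma: $\log\E e^{\xi-\E\xi}\le s^2/8$ if $\xi$ lies in an interval of length $s$.
\item The Donsker--Varadhan formula: $\log\E_Qe^u=\max_{Q'}\{\E_{Q'}u-\KL(Q'\|Q)\}$ for bounded $u$.
\end{itemize}
The functional $G$ in \eqref{eq:G} is convex, and
\begin{equation}\label{eq:incr}
G(u+w)-G(u)=\log\E_{Q^u}e^w-\E_Pw .
\end{equation}
We write $p\cdot\cL_a=\sum_yp(y)\cL(y,a)$.

\subsection{Two lemmas on labels}

\begin{lemma}\label{lem:scale}
We have $0\le\omega(b)\le b$, and $\omega(sb)\ge s^2\omega(b)$ for $0\le s\le1$.
\end{lemma}
\begin{proof}
A constant experiment has value $0$, and $\Adv\le1$ always. For the last claim, replace $p$ by $sp+(1-s)\bar p$. This multiplies $\Adv$ by $s$. It changes the law $\rho$ of $(Y,Y')$ to $s^2\rho+(1-s^2)\bar p\otimes\bar p$. By convexity of relative entropy, the new mutual information is at most $s^2I(Y;Y')$.
\end{proof}

\begin{lemma}\label{lem:kernel}
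Let $q$ be a distribution with full support on a finite set $\cY_0\subset\cY$, and let $b,\epsilon>0$. There is a strictly positive Markov kernel $\kappa$ on $\cY_0$ such that, for every distribution $p$ on $\cY_0$ and every $a\in\cA$,
\[
\Psi(\kappa;p,a):=b\,(q-p)\cdot\cL_a-\sum_{y,y'}p(y)p(y')\log\frac{\kappa(y'|y)}{q(y')}\ \le\ \omega(b)+\frac{b^2}8+\epsilon .
\]
\end{lemma}
\begin{proof}
The kernels with $\kappa(y'|y)\ge(1-e^{-\epsilon})q(y')$ form a compact convex set. The function $\E\Psi(\kappa;p,A)$ is continuous and convex in $\kappa$ on this set, and affine in the finitely supported law of $(p,A)$. By the minimax theorem \citep{fan}, the minimum over $\kappa$ and the supremum over laws can be exchanged. So it suffices to choose a kernel for each experiment.

Take $\kappa(\cdot|y)=e^{-\epsilon}\Pr(Y'=\cdot\mid Y=y)+(1-e^{-\epsilon})q$, with any conditional law when $\bar p(y)=0$. The double sum then has expectation at least $I(Y;Y')+\KL(\bar p\|q)-\epsilon$. The first term has expectation
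\[
b\,\Adv+b\,(q-\bar p)\cdot\E\cL_A\le b\,\Adv+b\,\TV(\bar p,q).
\]
Finally, $b\,\TV-\KL\le b\,\TV-2\TV^2\le b^2/8$.
\end{proof}

\subsection{The upper bound}

Let $\cY_0$ be the set of output values of the class, and fix $\epsilon>0$. As $\tilde q$ ranges over fully supported distributions on $\cY_0$, the open sets $\{q:q<e^\epsilon\tilde q\text{ coordinatewise}\}$ cover the simplex. A finite subcover gives a measurable rounding $q\mapsto\tilde q$ with finitely many values and $q\le e^\epsilon\tilde q$. In particular, $\TV(q,\tilde q)\le\epsilon$.

\paragraph{The estimator} Put $u_0=0$, $\lambda_t=2/(t+1)$ and $b_t=\lambda_t\beta$. At step $t=1,\dots,n$, let $u'=(1-\lambda_t)u_{t-1}$, and let $q_x$ be the law of $f_\theta(x)$ under $Q^{u'}$. Let $\kappa_x$ be a fixed choice of the kernel of Lemma~\ref{lem:kernel} for $(\tilde q_x,b_t,\epsilon)$. Set
\[
u_t=u'+w,\qquad w(\theta)=\log\frac{\kappa_{x_t}(f_\theta(x_t)\mid y_t)}{\tilde q_{x_t}(f_\theta(x_t))}.
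\]
Return $Q^{u_n}$. This construction uses neither $\mu$ nor $P$.

\paragraph{One step} Fix a center $g$ and put $v=-\beta d(\cdot,g)$, so that $G(v)=H(P,Q_g)$. Let $p_x$ be the law of $f_\theta(x)$ under $P$. Condition on the first $t-1$ examples.

Since $q_x\le e^\epsilon\tilde q_x$, we have $\log\E_{Q^{u'}}e^w\le\epsilon$. Given $x_t=x$, the label $y_t$ and the value $f_\theta(x)$ of a fresh $\theta\sim P$ are independent draws from $p_x$. Apply Lemma~\ref{lem:kernel} with $p=p_x$ and $a=g(x)$, replace $\tilde q_x$ by $q_x$ in its first term, and integrate over $x$. With \eqref{eq:incr}, this gives
\[
\E\,G(u_t)\le G(u')-b_t\int(q_x-p_x)\cdot\cL_{g(x)}\,d\mu(x)+\Delta_t,\qquad
\Delta_t=\omega(b_t)+\frac{b_t^2}8+(2+\beta)\epsilon .
\]
The middle term, including its sign, equals $\lambda_t(\E_{Q^{u'}}v-\E_Pv)$. By \eqref{eq:incr} and Jensen's inequality, this is at most $G(u'+\lambda_tv)-G(u')$. By convexity,
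\[
G(u'+\lambda_tv)\le(1-\lambda_t)G(u_{t-1})+\lambda_tG(v).
\]
Removing the conditioning, the numbers $R_t=\E\,G(u_t)-G(v)$ satisfy $R_t\le(1-\lambda_t)R_{t-1}+\Delta_t$.

\paragraph{Summation} For $t\le n$ we have $b_t\ge\beta/n$, so Lemma~\ref{lem:scale} gives $\omega(b_t)\le4n^2(t+1)^{-2}\omega(\beta/n)$. Hence
\[
t(t+1)R_t\le(t-1)tR_{t-1}+4n^2\omega(\beta/n)+\frac{\beta^2}2+t(t+1)(2+\beta)\epsilon .
\]
Sum over $t$ and divide by $n(n+1)$ to get $R_n\le4n\omega(\beta/n)+\beta^2/(2n)+n(2+\beta)\epsilon$. This holds for all $g$, $\mu$ and $P$, and $\epsilon$ is arbitrary.

\subsection{The lower bounds}

Fix an experiment and let $\cY_0$ be the support of $\bar p$. Take
\[
\cX=\{1,\dots,N\},\quad\mu\text{ uniform},\quad\Theta=\cY_0^N,\quad f_\theta(j)=\theta_j,\quad\pi=\bar p^{\otimes N}.
\]
Draw independent copies $(p_j,A_j)$ of $(p,A)$, and set $P=\bigotimes_jp_j$ and $g(j)=A_j$. The worst-case regret is at least its average over this draw. Hoeffding's lemma in each coordinate gives $\log Z(g)\le-\beta\,\E_\pi d(\cdot,g)+\beta^2/(8N)$. Therefore
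\begin{equation}\label{eq:bench}
\E\,H(P,Q_g)\le-\beta\,\Adv+\frac{\beta^2}{8N}.
\end{equation}

Let $\theta$ be a fresh draw from $P$. Its unconditional law is $\pi$. Expected cross-entropy is minimized by the conditional law of $\theta$ given $\cD$, so every estimator satisfies
\begin{equation}\label{eq:info}
\E\,H(P,\hat Q)\ge-I(\theta;\cD).
\end{equation}
The inputs are independent of $\theta$. Conditionally on distinct inputs, the mutual information between $\theta$ and the labels is $nI(Y;Y')$, because the coordinates are independent. Otherwise it is at most $n\log|\cY_0|$, and this case has probability at most $n^2/N$. Letting $N\to\infty$ gives $\cR_n(\beta)\ge\beta\Adv-nI(Y;Y')$. The supremum over experiments is $n\omega(\beta/n)$.

If the estimator returns $Q_{\hat g}$, Jensen's inequality for $Z(\hat g)$ gives
\[
H(P,Q_{\hat g})\ge\frac\beta N\sum_{j=1}^N(p_j-\bar p)\cdot\cL_{\hat g(j)} .
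\]
Given $\cD$ and $\hat g$, each term with an unobserved $j$ has mean zero. At most $n$ terms remain, so the expectation is at least $-\beta n/N$. Combine this with \eqref{eq:bench} and let $N\to\infty$. \qed

\section{Proof of the capacity-free regret bound}\label{app:alg}

The argument is unchanged if the embedding depends on the input, so that $F_\theta(x)=\phi(x,f_\theta(x))$ with $|\phi|\le1$. Appendix~\ref{app:ws} uses that form.

Let $\E_t$ denote expectation given the first $t$ steps. Put
\[
e_t=m_{Q_t}-m_P,\qquad\xi_t(\theta)=\eta\ip{r_t}{F_\theta(x_{t+1})},\qquad\bar h_t=-\eta\sum_{s<t}e_s .
\]
In both versions, $\E_t[r_t\mid x_{t+1}]=-e_t(x_{t+1})$ and $|\xi_t|\le2\eta$. Thus
\[
u_t(\theta)=\ip{\bar h_t}{F_\theta}+M_t(\theta),\qquad M_t(\theta)=\sum_{s<t}\big(\xi_s(\theta)-\E_s\xi_s(\theta)\big).
\]
Let $c_t$ be any bounded quantity, determined by the first $t$ steps and not depending on $\theta$, such that
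\begin{equation}\label{eq:ct}
\log\E_t\,e^{\xi_t(\theta)-\E_t\xi_t(\theta)}\le c_t\ \text{ for all }\theta,\qquad
\E_t\log\E_{Q_t}e^{\xi_t-\E_{Q_t}\xi_t}\le c_t .
\end{equation}
By Hoeffding's lemma, $c_t=2\eta^2$ is one valid choice. Write $C_t=\sum_{s<t}c_s$.

\paragraph{Descent} We have $\E_{Q_t}\xi_t-\E_P\xi_t=\eta\ip{r_t}{e_t(x_{t+1})}$, whose conditional mean is $-\eta\|e_t\|^2$. So \eqref{eq:incr} and \eqref{eq:ct} give
\begin{equation}\label{eq:descent}
\E_tG(u_{t+1})\le G(u_t)-\eta\|e_t\|^2+c_t .
\end{equation}

\paragraph{Comparison} Fix $h$, and put $v(\theta)=\ip h{F_\theta}$ and $z_t=\bar h_t-h$. Expanding the relative entropy gives
\begin{align*}
G(u_t)-G(v)&=(\E_{Q_t}-\E_P)(u_t-v)-\KL(Q_t\|Q^h)\\
&=\ip{z_t}{e_t}-\E_PM_t+\big[\E_{Q_t}M_t-\KL(Q_t\|Q^h)\big].
\end{align*}
The term $\E_PM_t$ has mean zero. By Donsker--Varadhan, the bracket is at most $\log\E_{Q^h}e^{M_t}$. The first inequality in \eqref{eq:ct} gives $\E\,e^{M_t(\theta)-C_t}\le1$ for each $\theta$. Since $Q^h$ does not depend on the data, Fubini's theorem and Jensen's inequality bound the mean of the bracket by $\E C_t$.

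Set $a_t=\E[G(u_t)-G(v)-C_t]$. We have shown that $a_t\le\E\ip{z_t}{e_t}$. With \eqref{eq:descent} and $z_{t+1}=z_t-\eta e_t$, this yields
\begin{equation}\label{eq:two}
a_{t+1}\le a_t-\eta\,\E\|e_t\|^2,\qquad a_{t+1}\le\E\ip{z_{t+1}}{e_t}.
\end{equation}

\paragraph{A potential} For $0\le t\le n$, define
\[
w_t=\frac t{2n-t},\qquad k_t=\frac{n-t}{(2n-t)^2},\qquad\Phi_t=\eta w_ta_t+k_t\,\E\|z_t\|^2 .
\]
For $t<n$ and $s=2n-t-1$, direct calculation gives
\[
w_{t+1}-w_t-2k_t=\frac{2(w_t+k_t)}s,\qquad k_t-k_{t+1}=\frac{w_t+k_t}{s^2}.
\]
Multiply the two inequalities in \eqref{eq:two} by the nonnegative numbers $\eta w_t$ and $\eta(w_{t+1}-w_t)$, and add them. With $z=z_{t+1}$ and $\delta=\eta e_t$, we obtain
\begin{align*}
\Phi_{t+1}-\Phi_t&\le\E\big[-w_t\|\delta\|^2+(w_{t+1}-w_t)\ip z\delta+k_{t+1}\|z\|^2-k_t\|z+\delta\|^2\big]\\
&=-(w_t+k_t)\,\E\|\delta-z/s\|^2\le0 .
\end{align*}
Since $\Phi_0=\|h\|^2/(4n)$ and $\Phi_n=\eta a_n$,
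\begin{equation}\label{eq:master}
\E\,G(u_n)-G(v)\le\frac{\|h\|^2}{4\eta n}+\E C_n .
\end{equation}
Taking $c_t=2\eta^2$ proves \eqref{eq:oracle}. For $\|h\|\le B$ and $\eta=(B/4n)^{2/3}$, the right side is at most $6\eta^2n=6\cdot4^{-4/3}(B^4/n)^{1/3}\le(B^4/n)^{1/3}$. \qed

\section{Proof of the characterization for correct models}\label{app:ws}

Since $0\le\cL\le1$, every $Q_g$ has density in $[e^{-\beta},e^\beta]$.

\paragraph{Sufficiency} Fix $\epsilon>0$ and the corresponding $M$. Let $q_x$ be the law of $f_\theta(x)$ under $\pi$. Round $q_x$ to a finite $\epsilon$-grid in total variation, and choose a net for each grid point. This gives measurable maps $a_1(x),\dots,a_M(x)$ whose losses form a $2\epsilon$-net in $L^1(q_x)$. Run \eqref{eq:update} with
\[
\phi(x,y)=M^{-1/2}\big(\cL(y,a_j(x))\big)_{j\le M}.
\]

Let $P=Q_g$, and let $g'(x)=a_{j(x)}(x)$ be the first nearest net element to $g(x)$. Then $Q_{g'}=Q^h$, where $h(x)$ is $-\beta\sqrt M$ times the $j(x)$th unit vector. The functions $v=-\beta d(\cdot,g)$ and $v'=-\beta d(\cdot,g')$ satisfy $\E_\pi|v-v'|\le2\beta\epsilon$. Hence
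\[
\KL(Q_g\|Q_{g'})+\KL(Q_{g'}\|Q_g)=(\E_{Q_g}-\E_{Q_{g'}})(v-v')\le2\beta e^\beta\epsilon .
\]
Inequality \eqref{eq:oracle}, tuned for $\|h\|=\beta\sqrt M$, gives $\cR^{\rm c}_n(\beta)\le2\beta e^\beta\epsilon+(\beta^4M^2/n)^{1/3}$. Let $n\to\infty$ and then $\epsilon\to0$.

\paragraph{Necessity} Suppose that the covering numbers are unbounded at some scale $\epsilon$. Then, for every $M$, there are a finitely supported $q$ and $M$ predictions whose losses are pairwise at least $\epsilon$ apart in $L^1(q)$. By starting from a larger packing, we may also assume that their means are within $\epsilon/2$ of each other. Each difference $\Delta=\cL_a-\cL_{a'}$ then has $\|\Delta-\E_q\Delta\|_1\ge\epsilon/2$, and so $\|\Delta-c\|_1\ge\epsilon/4$ for every constant $c$.

Take a single input, $\Theta=\operatorname{supp}q$, $f_\theta=\theta$ and $\pi=q$. The log-densities of the $M$ distributions $Q_a$ are pairwise at least $\beta\epsilon/4$ apart in $L^1(q)$. The densities are at least $e^{-\beta}$, so the distributions are pairwise at least $2\tau$ apart in total variation, with $\tau=\beta\epsilon e^{-\beta}/16$.

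Choose $a$ uniformly among them. Since $\KL(Q_a\|\pi)\le\beta$, we have $I(a;\cD)\le n\beta$. Fano's inequality gives
\[
\Pr\big(\TV(Q_a,\hat Q)\ge\tau\big)\ge1-\frac{n\beta+\log2}{\log M}.
\]
Letting $M\to\infty$ and applying Pinsker's inequality shows that $\cR_n^{\rm c}(\beta)\ge2\tau^2$ for every $n$. \qed

\section{Proof of optimality}\label{app:sharp}

\paragraph{Upper bound in (a)} If $|\xi|\le2\eta$, then
\[
\log\E e^\xi-\E\xi\le\E(e^\xi-1-\xi)\le\tfrac12e^{2\eta}\,\E\xi^2 .
\]
In the mean version, $\xi_t^2\le\eta^2|r_t|^2$ and $\E_t|r_t|^2=\E|\phi(y)-m_P(x)|^2+\|e_t\|^2\le1+\|e_t\|^2$. So \eqref{eq:ct} holds with $c_t=\gamma(1+\|e_t\|^2)$, where $\gamma=\eta^2e^{2\eta}/2$.

Let $S=\sum_{t<n}\E\|e_t\|^2$. The chosen step size satisfies $B=2n\eta^{3/2}$, and $\eta\to0$. For $\|h\|\le B$, inequality \eqref{eq:master} gives
\[
\E\,G(u_n)-G(v)\le\eta^2n+\gamma n+\gamma S .
\]
We may assume that the left side is nonnegative. Since $|v|\le B$ and $G(u_0)=0$, summing \eqref{eq:descent} then gives
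\[
-2B\le G(v)\le\E\,G(u_n)\le-(\eta-\gamma)S+\gamma n .
\]
Thus $\gamma S=O(\eta B+\eta^3n)=O(\eta^{5/2}n)$. The regret is at most $(\frac32+O(\sqrt\eta))\eta^2n$, and $\frac32\eta^2n=3\cdot2^{-7/3}(B^4/n)^{1/3}$.

\paragraph{Lower bound in (a)} Absolute error restricted to $\{0,1\}$ is classification error, so in both lower bounds it suffices to treat the latter. The relative entropy of a sign with mean $t$ from a uniform sign is
\[
J(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .
\]
Take $A$ uniform on $\{\pm1\}$ and let $p$ have mean $tA$. Then $\Adv=t/2$ and $I(Y;Y')=J(t^2)$. Theorem~\ref{thm:main} gives $\cR_n(\beta)\ge Bt-\frac12nt^4(1+O(t^4))$. At $t=(B/2n)^{1/3}$, this equals $(3\cdot2^{-7/3}+o(1))(B^4/n)^{1/3}$.

\paragraph{Part (b)} Let $N=\lceil(2B^2n)^{1/3}\rceil$. Take $\mu$ uniform on $\{1,\dots,N\}$, $\pi$ uniform on $\Theta=\{\pm1\}^N$, and $f_\theta(j)=\theta_j$. Draw a center $\sigma\in\{\pm1\}^N$ uniformly. Then $P=Q_\sigma$ is a product measure with means $t\sigma_j$, where $t=\tanh(B/N)$, and $\KL(P\|\pi)=NJ(t)$.

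Given $\cD$, the $\sigma_j$ are independent, with some means $s_j$. The coordinates of a fresh $\theta\sim P$ are then independent with means $ts_j$. The series for $J$ shows that $J(ts)\le t^2J(s)$. Therefore
\[
I(\theta;\cD)=\sum_j\E J(ts_j)\le t^2\sum_j\E J(s_j)=t^2I(\sigma;\cD)\le t^2\,nJ(t).
\]
The last step uses that the labels are independent given $\sigma$ and the inputs. With grouped examples, first discard repeated evaluations of the same function at the same input. They carry no further information, and the remaining labels are again conditionally independent.

We have $nt^2\le nB^2/N^2\le N/2$. As in \eqref{eq:info},
\[
\E\,\KL(P\|\hat Q)\ge NJ(t)-I(\theta;\cD)\ge NJ(t)/2\ge Nt^2/4 .
\]
Since $n\ge B\ge1$, we have $B\le N\le2(2B^2n)^{1/3}$ and $t\ge3B/(4N)$. The last expression is thus at least $9B^2/(64N)\ge\frac1{20}(B^4/n)^{1/3}$. \qed

\section{Proof of the recovery guarantees}\label{app:cor}

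Part (a) is Theorem~\ref{thm:alg} with $P=Q_g$.

For (b), apply \eqref{eq:oracle} at time $n/2$ to get $\E\,\KL(P\|Q_{n/2})\le B^2/(2\eta n)+\eta^2n=9\eta^2n$. Sum \eqref{eq:descent} over the remaining steps with $c_t=2\eta^2$, and use $\KL(P\|Q_n)\ge0$. This gives
\[
\eta\sum_{t=n/2}^{n-1}\E\|e_t\|^2\le10\eta^2n .
\]
By convexity, $\E\|m_{\bar Q}-m_P\|^2\le20\eta\le8(B/n)^{2/3}$. If $\hat a$ minimizes the $\bar Q$-risk at $x$, its $P$-risk exceeds that of any $a$ by at most
\[
\ip{m_P(x)-m_{\bar Q}(x)}{\psi(a)-\psi(\hat a)}\le2\Gamma\,|m_P(x)-m_{\bar Q}(x)| .
\]
Integrating, and using $2\sqrt8\le6$, proves the risk bound.

For (c), we use the classical duality for entropy minimization. Let $V(m)=\inf\{\KL(Q\|\pi):m_Q=m\}$ for $m\in\cH$. Sublevel sets of $\KL(\cdot\|\pi)$ are closed, convex and uniformly integrable, hence weakly compact in $L^1(\pi)$. The map $Q\mapsto m_Q$ is bounded and linear. So $V$ is convex and lower semicontinuous, and the infimum is attained when it is finite. The minimizer is unique by strict convexity. By the assumption on $\phi$, the constraint $m_Q=m_P$ says exactly that $Q$ generates the law of $(x,y)$. This defines $P^\star$.

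By Donsker--Varadhan, the convex conjugate of $V$ is $\Lambda(h)=\log\E_\pi e^{\ip h{F_\theta}}$. The Fenchel--Moreau theorem gives
\[
\inf_h\KL(P^\star\|Q^h)=V(m_P)-\sup_h\{\ip h{m_P}-\Lambda(h)\}=0 .
\]
Since $P^\star$ generates the same data as $P$, inequality \eqref{eq:oracle} holds with $P^\star$ in place of $P$. For fixed $h$, both of its error terms tend to zero. Taking the infimum over $h$ finishes the proof. \qed

\section{Proof of uniform convergence}\label{app:orig}

For $z=(x,y)$ and $\|h\|\le B$, let $\Lambda_z(h)=\log\E_{\pi_z}e^{\ip h{F_\theta}}$. Then $\ell_g(z)=\Lambda(h)-\Lambda_z(h)$ for $h=\beta\,\psi\circ g$. The first term does not depend on $z$, so it suffices to control the functions $z\mapsto\Lambda_z(h)$. They are bounded by $B$, are $1$-Lipschitz in $h$, and vanish at $h=0$. By separability and monotone convergence, we may restrict $h$ to a finite-dimensional subspace, provided that the bound does not depend on the subspace.

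Fix the sample $z_1,\dots,z_n$ and put $r=2B\ge2$. Along the segment from $h'$ to $h$, the derivative of $\Lambda_z$ is the mean of $\ip{h-h'}{F_\theta}$ under a law with density at most $e^{2B}$ relative to $\pi_z$. By Jensen's inequality,
\[
|\Lambda_z(h)-\Lambda_z(h')|\le e\,\big(\E_{\pi_z}|\ip{h-h'}{F_\theta}|^r\big)^{1/r}.
\]
The empirical $L^2$ distance between the two functions is therefore at most $e\|h-h'\|_*$, where
\[
\|h\|_*=\Big(\frac1n\sum_{i=1}^n\E_{\pi_{z_i}}|\ip h{F_\theta}|^r\Big)^{1/r}.
\]
For a standard Gaussian vector $\zeta$ in the subspace, $\ip\zeta{F_\theta}$ has variance at most $1$. Hence $\E\|\zeta\|_*\le\sqrt r$.

The dual Sudakov inequality \citep{pajor} says that, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball has an $\epsilon$-net in that seminorm of log-cardinality at most $C(\E\|\zeta\|_*/\epsilon)^2$. The empirical $L^2$ entropy of our functions at scale $\epsilon$ is thus at most $CB^3/\epsilon^2$. Symmetrization and Dudley's entropy integral, truncated at $\delta=B/\sqrt n$, bound the expected supremum by
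\[
C\delta+\frac C{\sqrt n}\int_\delta^B\frac{B^{3/2}}\epsilon\,d\epsilon\le\frac{C'B^{3/2}\log(2n)}{\sqrt n}.
\]

For the second claim, let $U$ be the supremum in the theorem. The population objective at $\hat g$ exceeds that at $g^*$ by at most $2U$. This excess is $\int\KL(p_x\|\hat p_x)\,d\mu(x)$, where $p_x$ and $\hat p_x$ are the label laws under $P$ and $Q_{\hat g}$. Since $|\phi|\le1$, Pinsker's inequality gives $\|m_P-m_{Q_{\hat g}}\|^2\le4U$. With $h^*=\beta\,\psi\circ g^*$ and $\hat h=\beta\,\psi\circ\hat g$,
\[
\KL(P\|Q_{\hat g})+\KL(Q_{\hat g}\|P)=\ip{h^*-\hat h}{m_P-m_{Q_{\hat g}}}\le4B\sqrt U .
\]
Take expectations and apply the first claim. \qed

\end{document}
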